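# Warm-starting Contextual Bandits: A Short Proof by Conditioning on Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the regret bound of Zhang, Agarwal, Daumé III, Langford and Negahban for contextual bandits that are warm-started with possibly biased supervised data. We give a short proof that bounds a single expectation: the regret, conditioned on the event that the guarantee fails. The proof has one elementary lemma and quotes no concentration inequality. It yields the full theorem, with smaller constants and with the horizon removed from the confidence logarithms. The method also recovers their companion theorem for supervised ground truth.

## 1 Introduction

A system that learns from contextual bandit (CB) feedback often starts with some fully labeled examples. A news service, for instance, may hold ratings from its editors before any reader arrives. These labels help when editors and readers agree and mislead when they do not, and the learner does not know which case it faces.

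Zhang et al. (2019) address this with the algorithm ARRoW-CB, which trains a policy for each of several weightings of the two sources and selects a weighting online. Their main theorem says that it competes with the best weighting, up to a model selection penalty. The proof uses the inequalities of Hoeffding, Azuma and Freedman, together with four auxiliary lemmas. Over $n$ rounds it defines $2n+1$ good events and divides the failure probability among them.

We work with one event instead, namely that the final bound fails. Expectation conditioned on this event is linear, so the errors from all rounds and all stages of the algorithm can simply be added. One lemma, proved from $e^z\le 1+z+z^2$ and Jensen's inequality, bounds each of these errors. This proves a sharper form of the main theorem (§3), and the complete argument is in Appendices A and B. We then treat the case where the supervised source is the ground truth (§4).

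**Relation to prior work.** The model, the algorithms and the similarity condition are from Zhang et al. (2019), whose proof is the only earlier one we know. We also keep their division of the regret into training error, selection error and fluctuation of the contexts. Their algorithm builds on weighted risk minimization (Ben-David et al., 2010) and progressive validation (Blum et al., 1999).

Our tools are also known. Bounding a maximum conditionally on an arbitrary event, and deducing a tail bound, is a device from Massart (2007, Chapter 2) that extends an argument of Pisier. Van Handel (2011) applies it to martingales. Bibaut et al. (2020) build on that work to analyze $\epsilon$-greedy, and Girard et al. (2025, Appendix B.2) state a close relative of our Lemma 1. The exponential moment calculation in that lemma follows Beygelzimer et al. (2011). Grünwald et al. (2023, Remark 10) observe, in a different formalism, that adding exponential moment bounds saves the logarithm lost to a union bound. Our contribution is to run the entire warm-start analysis under a single conditioning.

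## 2 Notation and Problem Specification

There are $K$ actions, and an example $(x,c)$ consists of a context and a cost vector in $[0,1]^K$. Two distributions over examples, $D^s$ and $D^b$, share their context marginal. The learner has a finite class $\Pi$ of policies, which map contexts to actions. For a randomized policy $\pi$, we read $c(\pi(x))$ as an average over its action.

**Warm-start:** A set $S$ of $m$ independent examples from $D^s$ is revealed in full.

**Interaction:** Each round $t=1,\dots,n$ uses a fresh example $(x_t,c_t)\sim D^b$. The learner sees $x_t$, plays $a_t$, and is told only $c_t(a_t)$.

Zhang et al. write $n^s$ and $n^b$ for $m$ and $n$. For a source $u\in\{b,s\}$, let $f^u(x,a)=\mathbb E_{D^u}[c(a)\mid x]$, and define the regret
$$
R^u=\max_{\pi\in\Pi}\sum_{t=1}^n\big(f^u(x_t,a_t)-f^u(x_t,\pi(x_t))\big).
$$
One source is designated the ground truth, and $\pi^*$ minimizes expected cost over $\Pi$ under that source. The excess costs of a policy are
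$$
r^u(\pi)=\mathbb E_{D^u}\big[c(\pi(x))-c(\pi^*(x))\big].
$$
We write $r$ for the excess cost under the ground truth. Thus $r\le1$ for every policy, and $r\ge0$ on $\Pi$.

**Definition 1** (Zhang et al., 2019). For $\alpha,\Delta\ge0$, the source $D^u$ is *$(\alpha,\Delta)$-similar* to the ground truth if $r^u(\pi)\ge\alpha r(\pi)-\Delta$ for all $\pi\in\Pi$.

Throughout, we fix an exploration rate $\epsilon\in(0,1]$, a finite set of weights $\Lambda\subseteq[0,1]$, and $\delta\in(0,1/e)$. We abbreviate
$$
\kappa=\frac K\epsilon,\qquad \ell_\Pi=\ln\frac{|\Pi|}{\delta},\qquad \ell_\Lambda=\ln\frac{|\Lambda|}{\delta}.
$$
All three are at least $1$. A bound with a zero denominator is read as $+\infty$, and ties are broken by a fixed rule.

In round $t$, both algorithms below draw $a_t$ from $q_t(x_t)$, where $q_t$ is a randomized policy determined before the round. They then form the inverse propensity estimate
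$$
\hat c_t(a)=\frac{c_t(a_t)}{q_t(a_t\mid x_t)}\,I(a=a_t).
$$
We denote the uniformly random policy by $U$.

## 3 Contextual Bandit Ground Truth Setting

Here $D^b$ is the ground truth, so $r=r^b$.

### 3.1 Algorithm

> **Algorithm 1** (ARRoW-CB; Zhang et al., 2019). For $t=1,\dots,n$:
>
> 1. Play according to $q_t$ and form $\hat c_t$, where $q_1=U$ and, for $t\ge2$,
> $$q_t=\frac{1-\epsilon}{t-1}\sum_{\tau=1}^{t-1}\pi_\tau^{\lambda_t}+\epsilon U.$$
> 2. For each $\lambda\in\Lambda$, let $\pi_t^\lambda\in\Pi$ minimize
> $$\lambda\sum_{\tau=1}^{t-1}\hat c_\tau(\pi(x_\tau))+(1-\lambda)\sum_{(x,c)\in S}c(\pi(x)).$$
> 3. Let $\lambda_{t+1}\in\Lambda$ minimize $\sum_{\tau=1}^{t}\hat c_\tau(\pi_\tau^\lambda(x_\tau))$.

**Intuition of the proof.** Suppose the regret exceeds the claimed bound on an event $A$ of probability at least $\delta$. Its mean given $A$ then exceeds the bound too. But conditioning on $A$ inflates an exponential moment by a factor of at most $1/\delta$. This is the same price as choosing among $|\Pi|/\delta$ policies instead of $|\Pi|$, and likewise for the weights. An ordinary analysis in expectation therefore goes through given $A$, and it contradicts the supposition.

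The bound involves a deviation term and a term that combines it with the bias:
$$
V_t(\lambda)=2\sqrt{\big(\lambda^2\kappa t+(1-\lambda)^2m\big)\ell_\Pi}+(\lambda\kappa+1-\lambda)\ell_\Pi,
$$
$$
G_t(\lambda,\alpha,\Delta)=\frac{(1-\lambda)m\Delta+2V_t(\lambda)}{\lambda t+(1-\lambda)m\alpha}.
$$

**Theorem 1.** *If $D^s$ is $(\alpha,\Delta)$-similar to $D^b$, then with probability at least $1-\delta$, Algorithm 1 satisfies*
$$
\frac{R^b}{n}\le\epsilon+2\sqrt{\frac{\ell_\Pi}{n}}+8\sqrt{\frac{K\ell_\Lambda}{n\epsilon}}+\min_{\lambda\in\Lambda}\frac{\ln(en)}{n}\sum_{t=1}^nG_t(\lambda,\alpha,\Delta).\tag{1}
$$

The proof is in Appendix B. The four terms pay for exploration, the randomness of the contexts, the selection of a weight, and training with the best weight.

**Comparison with the original bound:** Theorem 1 of Zhang et al. is (1) with three changes:

- $\ell_\Pi$ is replaced by $\ln(8n|\Pi|/\delta)$, including inside $V_t$.
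- $\ell_\Lambda$ is replaced by $\ln(8n|\Lambda|/\delta)$.
- The constants $2$ and $8$ are replaced by $3$ and $32$.

Each change increases the right side. Hence (1) implies their theorem, for the same algorithm and under the same assumptions.

## 4 Supervised Ground Truth Setting

Now $D^s$ is the ground truth, so $r=r^s$. The algorithm for this case runs in epochs and selects its weight on held-out supervised data. For $n\ge2$, let $E=\lceil\log_2n\rceil$, $t_0=0$, and $t_e=\min(2^e,n)$ for $e\ge1$.

> **Algorithm 2** (Zhang et al., 2019). Split $S$ into sets $S^{\rm tr},S^{\rm val}_1,\dots,S^{\rm val}_E$, each of size $\tilde m=m/(E+1)$. For $e=1,\dots,E$:
>
> 1. In rounds $t_{e-1}<t\le t_e$, play according to $q_t$ and form $\hat c_t$. Here $q_t=U$ if $e=1$, and $q_t=(1-\epsilon)\pi_{e-1}^{\lambda_{e-1}}+\epsilon U$ otherwise.
> 2. For each $\lambda\in\Lambda$, let $\pi_e^\lambda\in\Pi$ minimize
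> $$\frac{\lambda}{t_e}\sum_{\tau=1}^{t_e}\hat c_\tau(\pi(x_\tau))+\frac{1-\lambda}{\tilde m}\sum_{(x,c)\in S^{\rm tr}}c(\pi(x)).$$
> 3. Let $\lambda_e\in\Lambda$ minimize $\sum_{(x,c)\in S_e^{\rm val}}c(\pi_e^\lambda(x))$.

The counterparts of $V_t$ and $G_t$ are
$$
W_t(\lambda)=2\sqrt{\Big(\frac{\lambda^2\kappa}{t}+\frac{(1-\lambda)^2}{\tilde m}\Big)\ell_\Pi}+\Big(\frac{\lambda\kappa}{t}+\frac{1-\lambda}{\tilde m}\Big)\ell_\Pi,
\qquad
H_t(\lambda,\alpha,\Delta)=\frac{\lambda\Delta+2W_t(\lambda)}{1-\lambda+\lambda\alpha}.
$$

**Theorem 2.** *If $D^b$ is $(\alpha,\Delta)$-similar to $D^s$, then with probability at least $1-\delta$, Algorithm 2 satisfies*
$$
\frac{R^s}{n}\le\epsilon+3\sqrt{\frac{\ell_\Pi}{n}}+\sqrt{\frac{2\ell_\Lambda}{\tilde m}}+\min_{\lambda\in\Lambda}\frac2n\sum_{t=1}^nH_t(\lambda,\alpha,\Delta).\tag{2}
$$

This implies Theorem 2 of Zhang et al., which has an extra factor $8$ or $8E$ inside each confidence logarithm. Appendix C gives the proof. It quotes Hoeffding's lemma once, to match the constant in the third term.

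## 5 Discussion and Future Work

The argument uses three properties of the estimated costs: they are nonnegative, bounded and conditionally unbiased. It needs no information about how the errors of different rounds or stages depend on one another. It may therefore shorten other analyses in which one empirical minimizer selects among others.

The only logarithm of the horizon left in (1) is the factor $\ln(en)$, which comes from averaging past policies. We have not determined whether it is necessary for Algorithm 1.

## A Concentration Inequality

We write $\mathbb E_A$ for expectation conditioned on an event $A$. Given a filtration, $\mathbb E_{i-1}$ denotes expectation given the history before step $i$. The latter is always taken under the original measure, without conditioning on $A$.

**Lemma 1.** *Let $J$ be a finite set and $\ell=\ln(|J|/\delta)$. For each $j\in J$, let $Z_1^j,\dots,Z_N^j$ be an adapted sequence with $|Z_i^j|\le B$ and $\mathbb E_{i-1}(Z_i^j)^2\le v_i$, where $B>0$ and the $v_i$ are constants. Put*
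$$
\hat L(j)=\sum_iZ_i^j,\qquad L(j)=\sum_i\mathbb E_{i-1}Z_i^j,\qquad v=\sum_iv_i.
$$
*Then every event $A$ with $\mathbb P(A)\ge\delta$ satisfies*
$$
\mathbb E_A\max_{j\in J}\big(L(j)-\hat L(j)\big)\le2\max\big(\sqrt{v\ell},\,B\ell\big).
$$
*In particular, the right side bounds $\mathbb E_AL(\hat\jmath)$ for any random index $\hat\jmath$ with $\hat L(\hat\jmath)\le0$.*

*Proof.* Let $M_j=L(j)-\hat L(j)$ and $\eta=\ell/\max(\sqrt{v\ell},B\ell)$, so that $\eta B\le1$ and $\eta^2v\le\ell$. Since $e^z\le1+z+z^2$ for $|z|\le1$,
$$
\mathbb E_{i-1}e^{-\eta Z_i^j}\le1-\eta\,\mathbb E_{i-1}Z_i^j+\eta^2v_i\le\exp\big(-\eta\,\mathbb E_{i-1}Z_i^j+\eta^2v_i\big).
$$
Applying this for $i=N,\dots,1$ gives $\mathbb Ee^{\eta M_j}\le e^{\eta^2v}\le e^\ell$. By Jensen's inequality, and because $\mathbb E_AY\le\mathbb EY/\delta$ for $Y\ge0$,
$$
\mathbb E_A\max_jM_j\le\frac1\eta\ln\mathbb E_A\sum_je^{\eta M_j}\le\frac1\eta\ln\frac{|J|e^\ell}{\delta}=\frac{2\ell}{\eta}.\tag{3}
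$$
This is the claimed bound. ∎

## B Proof of Theorem 1

The filtration reveals the examples of $S$ one at a time, and then the rounds one at a time. If a policy $\pi$ is determined before round $\tau$, then $X=\hat c_\tau(\pi(x_\tau))$ lies in $[0,\kappa]$, and its mean given the past is $\mathbb E_{D^b}c(\pi(x))\le1$. Let $X'$ correspond to a second such policy $\pi'$. Since $(X-X')^2\le\kappa(X+X')$,
$$
\mathbb E[X-X'\mid\text{past}]=r^b(\pi)-r^b(\pi'),\qquad|X-X'|\le\kappa,\qquad\mathbb E[(X-X')^2\mid\text{past}]\le2\kappa.\tag{4}
$$

*Proof of Theorem 1.* Let $A$ be the event that (1) fails, and suppose that $\mathbb P(A)\ge\delta$. Since $R^b\le n$, the right side of (1) is then below $1$, so $\ell_\Pi\le n$. Fix a weight $\lambda$ attaining the minimum in (1); it is not random. Write $G_t=G_t(\lambda,\alpha,\Delta)$ and $\Gamma=\sum_{t=1}^nG_t$.

**Training.** Fix $1\le t<n$. For $\pi\in\Pi$, let $\hat L(\pi)$ be the objective defining $\pi_{t+1}^\lambda$, minus its value at $\pi^*$. This is a sum with one term per example, and $\hat L(\pi_{t+1}^\lambda)\le0$. By (4), Lemma 1 applies with $B=\lambda\kappa+1-\lambda$ and $v=2\lambda^2\kappa t+(1-\lambda)^2m$. It gives $\mathbb E_AL(\pi^\lambda_{t+1})\le2V_t(\lambda)$. By similarity,
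$$
L(\pi)=\lambda t\,r(\pi)+(1-\lambda)m\,r^s(\pi)\ge\big(\lambda t+(1-\lambda)m\alpha\big)r(\pi)-(1-\lambda)m\Delta,
$$
and therefore
$$
\mathbb E_A\,r(\pi_{t+1}^\lambda)\le G_t.\tag{5}
$$

**Selection.** Again fix $1\le t<n$. For $\mu\in\Lambda$, now let
$$
\hat L(\mu)=\sum_{\tau=1}^t\big(\hat c_\tau(\pi_\tau^\mu(x_\tau))-\hat c_\tau(\pi_\tau^\lambda(x_\tau))\big),
$$
so that $\hat L(\lambda_{t+1})\le0$. Each $\pi^\mu_\tau$ depends only on data from before round $\tau$. By (4), Lemma 1 applies with $B=\kappa$ and $v=2\kappa t$. For $t\ge\kappa\ell_\Lambda$ it gives
$$
\mathbb E_A\sum_{\tau=1}^t\big(r(\pi_\tau^{\lambda_{t+1}})-r(\pi_\tau^\lambda)\big)\le3\sqrt{\kappa\ell_\Lambda t}.\tag{6}
$$
For smaller $t$, (6) holds because the sum is at most $t$.

**Contexts.** For $\pi\in\Pi$, take $Z_t^\pi=f^b(x_t,\pi(x_t))-f^b(x_t,a_t)$. Then $R^b=\max_\pi(-\hat L(\pi))$ and $L(\pi)=n\,r(\pi)-\sum_tr(q_t)\ge-\sum_tr(q_t)$. Lemma 1 with $B=1$ and $v=n$ gives
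$$
\mathbb E_AR^b\le2\sqrt{n\ell_\Pi}+\sum_{t=1}^n\mathbb E_A\,r(q_t).\tag{7}
$$

**Summation.** For $1\le t<n$, the definition of $q_{t+1}$, together with (6), (5) and $r(\pi_1^\lambda)\le1$, yields
$$
\mathbb E_A\,r(q_{t+1})\le\epsilon+\frac1t\,\mathbb E_A\sum_{\tau=1}^tr(\pi_\tau^{\lambda_{t+1}})\le\epsilon+\frac{1+\Gamma+3\sqrt{\kappa\ell_\Lambda t}}{t}\le\epsilon+\frac\Gamma t+4\sqrt{\frac{\kappa\ell_\Lambda}{t}}.
$$
Insert this and $r(q_1)\le1$ into (7). Using $\sum_{t\le n}1/t\le\ln(en)$ and $\sum_{t\le n}1/\sqrt t\le2\sqrt n-1$, we obtain
$$
\mathbb E_AR^b\le n\epsilon+2\sqrt{n\ell_\Pi}+8\sqrt{\kappa\ell_\Lambda n}+\Gamma\ln(en).
$$
But $R^b$ strictly exceeds this number everywhere on $A$, a contradiction. Hence $\mathbb P(A)<\delta$. ∎

## C Proof of Theorem 2

*Proof.* Suppose that the event $A$ on which (2) fails has probability at least $\delta$. The right side of (2) is then below $1$, so $n>9\ell_\Pi$. Fix a minimizing weight $\lambda$ and write $H_t=H_t(\lambda,\alpha,\Delta)$.

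**Training.** Fix an epoch $e$. Put the validation sets in the initial $\sigma$-algebra, then reveal the examples of $S^{\rm tr}$ and the rounds in order. Let $\hat L(\pi)$ be the objective defining $\pi_e^\lambda$, minus its value at $\pi^*$. The bounds (4) still hold, so Lemma 1 applies with
$$
B=\frac{\lambda\kappa}{t_e}+\frac{1-\lambda}{\tilde m},\qquad v=\frac{2\lambda^2\kappa}{t_e}+\frac{(1-\lambda)^2}{\tilde m}.
$$
It gives $\mathbb E_AL(\pi_e^\lambda)\le2W_{t_e}(\lambda)$. Since $L=\lambda r^b+(1-\lambda)r\ge(1-\lambda+\lambda\alpha)r-\lambda\Delta$ on $\Pi$, we get $\mathbb E_A\,r(\pi_e^\lambda)\le H_{t_e}$.

**Selection.** For $\mu\in\Lambda$, let
$$
M_\mu=\tilde m\big(r(\pi_e^\mu)-r(\pi_e^\lambda)\big)-\sum_{(x,c)\in S_e^{\rm val}}\big(c(\pi_e^\mu(x))-c(\pi_e^\lambda(x))\big).
$$
Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{\eta(\mathbb EZ-Z)}\le e^{\eta^2/2}$ for every real $\eta$ and every random variable $Z\in[-1,1]$. The policies $(\pi_e^\mu)_{\mu\in\Lambda}$ are independent of $S_e^{\rm val}$, so $\mathbb Ee^{\eta M_\mu}\le e^{\ell_\Lambda}$ for $\eta=\sqrt{2\ell_\Lambda/\tilde m}$. The calculation (3) then gives $\mathbb E_A\max_\mu M_\mu\le\sqrt{2\tilde m\ell_\Lambda}$. The sum over $S_e^{\rm val}$ is nonpositive at $\mu=\lambda_e$, so
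$$
\mathbb E_A\,r(\pi_e^{\lambda_e})\le H_{t_e}+\sqrt{2\ell_\Lambda/\tilde m}.
$$

**Summation.** The sequence $tH_t$ is nondecreasing. For $1\le e<E$ and $t_e<t\le t_{e+1}\le2t_e$, we therefore have $H_{t_e}\le2H_t$, and hence
$$
\mathbb E_A\,r(q_t)\le\epsilon+2H_t+\sqrt{2\ell_\Lambda/\tilde m}.
$$
The first two rounds contribute at most $2\le\sqrt{n\ell_\Pi}$. Because the sources share their context marginal, the proof of (7) applies with $f^s$ and $R^s$ in place of $f^b$ and $R^b$. Thus
$$
\mathbb E_AR^s\le n\epsilon+3\sqrt{n\ell_\Pi}+n\sqrt{2\ell_\Lambda/\tilde m}+2\sum_{t=1}^nH_t,
$$
which contradicts the definition of $A$. ∎
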